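\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Near-Optimal Publication of Symmetric Histogram Transforms under $(\eps,\delta)$-Pointwise Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
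We ask how accurately a linear transform of a histogram can be published under \emph{pointwise maximal leakage} (PML). The $n$ records are independent, and each falls in each of $k$ bins with probability at least $\alpha\le 1/(2k)$. We treat transforms that are invariant under a transitive group of permutations of the bins, such as Fourier coefficients, Haar wavelets and marginal tables. For $1/n\le\eps\le1$ and $0<\delta\le\eps/8$, their optimal mean squared error under $(\eps,\delta)$-PML is given by the spectral formula of differential privacy with the largest $nk\alpha\eps^2$ singular values deleted. This holds up to an additive term proportional to $\delta$, and up to factors polylogarithmic in $nk/\delta$ in both the error and the number of deleted values. The gain over differential privacy can therefore be polynomial in $n$, even when almost all bins are empty. The lower bound also covers $\delta=0$, where we prove a weaker upper bound. Without symmetry, no polynomial-time mechanism is within polylogarithmic factors of optimal on all transforms, unless NP has randomized quasi-polynomial-time algorithms.
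\end{abstract}

\begin{IEEEkeywords}
Privacy, pointwise maximal leakage, differential privacy, histogram query, linear queries, Fourier transform.
\end{IEEEkeywords}

\section{Introduction}
A histogram with many bins is rarely useful one bin at a time. Analysts usually want a transform of it: a smoothed density, range counts, marginal tables, or the leading coefficients in some basis. Under \emph{differential privacy} (DP)~\cite{dmns}, the cost of publishing such a transform is well understood. Noise is added in a suitable domain~\cite{barak,xiao,matrix}, and for approximate DP an efficient mechanism comes within polylogarithmic factors of the optimal mean squared error on every linear transform~\cite{ntz,nikolov}.

\emph{Pointwise maximal leakage} (PML)~\cite{pml} lets a privacy guarantee depend on what is assumed about the data. Bounding the PML of each record under all product distributions is equivalent to DP~\cite{rethinking}. A central question is therefore how much accuracy is gained by protecting a smaller class of distributions.

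Saeidian et al.~\cite{source} consider independent records that fall in each of $k$ bins with probability at least $\alpha$. They show that the leakage of the Laplace histogram is then smaller than its DP parameter by a factor of about $1-\alpha$. Since $\alpha\le1/k$, this gain disappears for large $k$, and they leave the PML analysis of transform-domain methods open. Zhao et al.~\cite{zhao} extend the Laplace analysis to linear queries and propose the search for optimal mechanisms as future work. For $k\alpha\le1/2$ and small leakage, both analyses reduce the noise by at most a constant factor.

\textbf{Contributions.} We determine the optimal error, up to logarithms and a small additive term, for every \emph{symmetric} transform (Definition~\ref{def:sym}). Let $\sigma_1\ge\sigma_2\ge\cdots$ be its normalized singular values, and set
\begin{equation}\label{eq:psi}
\lambda\coloneqq nk\alpha,\qquad
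\Psi_\eps(a)\coloneqq\max_{r\in\mathbb N,\ r>a}\ \min\{r,n\eps\}\sum_{i\ge r}\sigma_i^2\qquad(a\ge0).
\end{equation}
Suppose that $k\alpha\le1/2$, $1/n\le\eps\le1$ and $0<\delta\le\eps/8$, and let $L=\log(nk/\delta)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the least mean squared error under $(\eps,\delta)$-PML satisfies
\begin{equation}\label{eq:main}
\frac{1}{C\eps^2}\,\Psi_\eps\big(C\lambda\eps^2\big)\ \le\ \Opt(\eps,\delta)\ \le\ \frac{CL^4}{\eps^2}\,\Psi_\eps\Big(\frac{\lambda\eps^2}{CL^2}\Big)+\delta\sum_i\sigma_i^2
\end{equation}
for an absolute constant $C$. The corresponding quantity for DP is $\Psi_\eps(0)/\eps^2$. In other words, \emph{the assumption on the data makes about $\lambda\eps^2$ singular directions free, and no more}. If $k\alpha$ and $\eps$ are constants and $k/\delta$ is polynomial in $n$, then any prescribed set of order $n/\log^2n$ Fourier coefficients can be published with inverse-polynomial error.

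The difficulty is that $k$ may far exceed $n$, while the number of published coefficients is nearly $n$. The contribution of the other records is then a high-dimensional discrete variable, and very little noise is added to smooth it. Our proof uses no normal approximation. It bounds the average leakage by an entropy, uses symmetry to pass from the average bin to every bin, and strengthens the result by convolution.

We also show that symmetry cannot be dropped. On general transforms, a polynomial-time mechanism within polylogarithmic factors of optimal would give randomized quasi-polynomial-time algorithms for NP (Theorem~\ref{thm:hard}). Under the usual complexity assumption, PML thus has no counterpart of the universal mechanisms of~\cite{ntz,nikolov}.

The lower bound in~\eqref{eq:main} holds for all transforms, and also for $\delta=0$, the case treated in~\cite{source,zhao}. We do not match it when $\delta=0$. There, we show only that symmetric transforms of rank up to about $\eps\sqrt\lambda$ are free, again up to logarithms (Proposition~\ref{prop:pure}).

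\textbf{Other related works.} The idea that randomness in the data can replace added noise goes back to noiseless and distributional privacy~\cite{duan,bhaskar,bassily}. Grining and Klonowski~\cite{grining} combine the two sources of randomness for scalar sums. Chen and Ohrimenko~\cite{chen} subtract the variance of the data from the noise when the query answers are modeled as Gaussian. To our knowledge, no earlier work identifies the optimal error of high-dimensional transforms over all mechanisms in such a model.

Several of our tools are borrowed. The extraction of a uniform component from each record is the privacy blanket of Balle et al.~\cite{blanket}. Gaussian noise followed by projection, and lower bounds from well-conditioned sets of columns, come from~\cite{ntz,nikolov}; see also the singular value bound of~\cite{limiklau}. Our use of transitivity resembles its use for Reed--Muller codes~\cite{kudekar}. Lemma~\ref{lem:amp} adapts the Bernoulli-part method for local limit theorems~\cite{davis}. Mixing in a uniformly random output to remove $\delta$ is folklore~\cite{lemmas}.

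\section{Preliminaries}
\subsection{Notation}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\preceq$ for the positive semidefinite order, $\TV$ for total variation distance, and $\KL$ for relative entropy. The \emph{overlap} of two distributions is the integral of the minimum of their densities, which equals $1-\TV$. The uniform distribution on $[k]$ is $\pi$, and the point mass at $a$ is $\mathbf 1_a$.

A database is $X=(D_1,\dots,D_n)\in[k]^n$, where each record is identified with its bin. Throughout, we assume
\[
k\ge2,\qquad 0<\alpha\le1/k,\qquad 1/n\le\eps\le1,\qquad 0\le\delta\le\eps/8 .
\]
We put $c=k\alpha$, so that $\lambda=cn$. When $\delta>0$, we put $L=\log(nk/\delta)$ and note that $L\ge\log16$.

\subsection{Pointwise Maximal Leakage}
Let $Y$ be the output of a mechanism $M_{Y\mid X}$. The PML of record $i$ at the outcome $y$ is~\cite{pml}
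\[
\ell(D_i\to y)=\log\max_{j\in[k]}\frac{M_{Y\mid D_i}(y\mid j)}{M_Y(y)} .
\]
Following~\cite{source}, let $\cQ_\alpha$ be the set of product distributions with $P_{D_i}(j)\ge\alpha$ for all $i$ and $j$. The records need not be identically distributed.

\begin{definition}[{cf.~\cite{pml}}]
A mechanism satisfies \emph{$(\eps,\delta)$-PML} if $\bP[\ell(D_i\to Y)>\eps]\le\delta$ for all $i\in[n]$ and all $P_X\in\cQ_\alpha$.
\end{definition}

\subsection{Transforms of a Histogram}
A transform, or query workload, is a matrix $W\in\bR^{m\times k}$ with columns $w_1,\dots,w_k$. Applied to the histogram of $X$, it gives $f(X)=\sum_{i=1}^n w_{D_i}$. The \emph{error} of a mechanism with outputs in $\bR^m$ is
\[
\max_{x\in[k]^n}\bE\big[\|Y-f(x)\|^2\mid X=x\big].
\]
We write $\Opt(\eps,\delta)$ for the infimum of the error over all mechanisms satisfying $(\eps,\delta)$-PML.

Since $n$ is public, subtracting the same vector from every column does not change the problem. Except in Section~\ref{sec:hard}, we therefore assume $\sum_jw_j=0$ and $W\ne0$. Write
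\[
K\coloneqq\frac1k\sum_{j=1}^kw_jw_j^\top=\sum_{i=1}^{\rho}\sigma_i^2u_iu_i^\top,\qquad \Delta^2\coloneqq\sum_i\sigma_i^2,
\]
where $\rho$ is the rank, the $u_i$ are orthonormal, and $\sigma_1\ge\dots\ge\sigma_\rho>0$. We set $\sigma_i=0$ for $i>\rho$.

\begin{definition}\label{def:sym}
The transform $W$ is \emph{symmetric} if there is a transitive group of permutations of $[k]$ whose elements $g$ satisfy $\langle w_{g(j)},w_{g(j')}\rangle=\langle w_j,w_{j'}\rangle$ for all $j,j'$.
\end{definition}

Centering preserves this property. The following transforms are symmetric.
\begin{itemize}
\item Any weighted set of Fourier coefficients on a finite abelian group, each given by its real and imaginary parts. So is any convolution, such as kernel smoothing or cyclic sliding windows. The group consists of the translations.
\item Haar coefficients, or counts of nested clusters on a regular tree, with weights that depend on the level. The group consists of the tree automorphisms.
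\item Any weighted collection of complete marginal tables on a product domain. The group relabels the values of each attribute.
\end{itemize}

\section{PML Analysis of Transformed Histograms}
\subsection{The Mechanism}
In this subsection $W$ is symmetric, and we work in the span of its columns. Call a matrix $S=\sum_{i\le\rho}S_iu_iu_i^\top$ \emph{spectral} if all $S_i>0$ and $S_i=S_{i'}$ whenever $\sigma_i=\sigma_{i'}$. Each group element $g$ induces an orthogonal map $O_g$ with $O_gw_j=w_{g(j)}$. This map commutes with $K$, and hence with every spectral matrix. In particular, $w_j^\top S^{-1}w_j$ does not depend on $j$, and averaging over $j$ gives
\begin{equation}\label{eq:lev}
w_j^\top S^{-1}w_j=\sum_{i\le\rho}\sigma_i^2/S_i .
\end{equation}

We first show that $N$ uniform records hide every bin, in the sense of relative entropy. The added noise enters only through a logarithm.

\begin{lemma}\label{lem:entropy}
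Let $S$ be spectral. Let $G_0\sim\cN(0,S)$ and $J_1,J_2,\ldots\sim\pi$ be independent, and put $Z_N=G_0+\sum_{l\le N}w_{J_l}$. For all $N\ge0$ and $j\in[k]$,
\[
\KL(Z_N+w_j\,\|\,Z_{N+1})\le\frac1{2(N+1)}\sum_{i\le\rho}\log\Big(1+\frac{(N+1)\sigma_i^2}{S_i}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Every $O_g$ preserves the distributions of $Z_N$ and $Z_{N+1}$. By transitivity, the left side is the same for all $j$. It therefore equals its average over $j$, which is the mutual information $I(J_{N+1};Z_{N+1})$. The $J_l$ are independent and enter the sum symmetrically, so
\[
(N+1)\,I(J_{N+1};Z_{N+1})\le I(J_1,\dots,J_{N+1};Z_{N+1})=h(Z_{N+1})-h(G_0),
\]
where $h$ is differential entropy. Finally, $Z_{N+1}$ has covariance $S+(N+1)K$, and the Gaussian maximizes entropy for a given covariance.
\end{IEEEproof}

Next, convolution turns a bound in total variation into a likelihood ratio bound with an exponentially small exception.

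\begin{lemma}\label{lem:amp}
Let $R,B\ge1$ be integers. Suppose that $Z$ has a density and $\TV(Z,Z+v)\le1/(2R)$. If $\bar Z$ is a sum of $B$ independent copies of $Z$, then for every measurable set $\cE$,
\[
\bP[\bar Z\in\cE]\le e^{12/R}\,\bP[\bar Z-v\in\cE]+e^{-B/66}.
\]
\end{lemma}

\begin{IEEEproof}
Let $p$ be the density of $Z$, and let $a(y)=\min_{t\in\{0,\dots,R\}}p(y+tv)$. Since
\[
p(y)-a(y)\le\sum_{t=0}^{R-1}\big(p(y+tv)-p(y+(t+1)v)\big)_+,
\]
we have $\int a\ge1/2$. Moreover, $\frac1{R+1}\sum_{t=0}^Ra(y-tv)\le p(y)$. Hence $Z$ can be generated by tossing a fair coin so that, on heads, $Z=A+Tv$ with $T$ uniform on $\{0,\dots,R\}$ and independent of $A$. Given that $b$ of the $B$ coins show heads, $\bar Z=A'+T_bv$, where $T_b$ is a sum of $b$ such uniform variables and is independent of $A'$.

Let $b\ge1$. The mass function $q$ of $T_b$ is log-concave, being a convolution of log-concave sequences. We claim that $q(x+1)\ge e^{-12/R}q(x)$ for all integers $0\le x\le5bR/8$. If this failed at $x$, then log-concavity would give $q(x'+1)\le e^{-12/R}q(x')$ for every $x'\ge x$. It would follow that
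\[
\bP[T_b\ge3bR/4]\le e^{-(12/R)(bR/8)}<4^{-b}.
\]
This is impossible, because each summand is at least $3R/4$ with probability at least $1/4$.

Hoeffding's inequality gives $\bP[T_b>5bR/8]\le e^{-b/32}$. Together with the claim, this proves the stated inequality conditionally on the coins, with additive term $e^{-b/32}$. For $b=0$ that inequality is trivial. Averaging over the coins gives the additive term $((1+e^{-1/32})/2)^B\le e^{-B/66}$.
\end{IEEEproof}

The two lemmas give a privacy criterion that is valid on all of $\cQ_\alpha$.

\begin{lemma}\label{lem:priv}
Let $S$ be spectral, let $G\sim\cN(0,S)$ be independent of $X$, and let $B\ge1$ be an integer such that
\begin{equation}\label{eq:crit}
\frac B\lambda\sum_{i\le\rho}\log\Big(1+\frac{\lambda\sigma_i^2}{S_i}\Big)\le\frac{\eps^2}{10^4}.
\end{equation}
Let $Y$ be a function of $f(X)+G$. Then, for all $P_X\in\cQ_\alpha$, $i\in[n]$, $j,j'\in[k]$ and measurable $\cE$,
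\begin{equation}\label{eq:indist}
\bP[Y\in\cE\mid D_i=j]\le e^{\eps/2}\,\bP[Y\in\cE\mid D_i=j']+2e^{-B/66}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
It suffices to treat $Y=f(X)+G$. Let $N=\lfloor\lambda/(4B)\rfloor$, and define $Z_N$ as in Lemma~\ref{lem:entropy} with noise covariance $S/B$. For $a>0$, the function $x\mapsto\log(1+ax)/x$ is decreasing. Since $N+1\ge\lambda/(4B)$, Lemma~\ref{lem:entropy} and~\eqref{eq:crit} give $\KL(Z_N+w_j\|Z_{N+1})\le2\eps^2/10^4$ for all $j$. By Pinsker's inequality and the triangle inequality,
\[
\TV(Z_N+w_j,\,Z_N+w_{j'})\le\frac{\eps}{50}\le\frac1{2R},\qquad R\coloneqq\lceil24/\eps\rceil .
\]

Every record has a distribution that dominates $c\pi$. We may thus generate each record other than $D_i$ by marking it with probability $c$, drawing it from $\pi$ if it is marked, and drawing it from a residual distribution otherwise. At least $NB$ records are marked, except with probability $e^{-B/4}$. This is trivial if $N=0$. Otherwise $\lambda\ge4B$, the expected number of marks is at least $\lambda/2\ge2NB$, and the Chernoff bound gives $e^{-\lambda/16}\le e^{-B/4}$.

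Condition on a set of at least $NB$ marks, and on the values of all records other than $D_i$ and the first $NB$ marked ones. Given $D_i=j$, the output is a fixed vector plus $w_j$ plus a sum of $B$ independent copies of $Z_N$. Apply Lemma~\ref{lem:amp} with $v=w_j-w_{j'}$, and average over the conditioning.
\end{IEEEproof}

We now define the mechanism for $\delta>0$. Put $\tau=\eps/(1500L)$, and solve the convex program
\begin{equation}\label{eq:prog}
\Gamma\coloneqq\min\Big\{\sum_{i\le\rho}x_i+n\eps s\ :\ x_i\ge0,\ \ s\ge0,\ \ \sum_{i\le\rho}\frac{\sigma_i^2}{\lambda\sigma_i^2+x_i+s}\le\tau^2\Big\}.
\end{equation}
By convexity, we may take a minimizer with $x_i=x_{i'}$ whenever $\sigma_i=\sigma_{i'}$. Let $S$ be the spectral matrix with $S_i=x_i+s+\delta\Delta^2/k$, and draw $G\sim\cN(0,S)$. The output $Y$ is the Euclidean projection of $f(X)+G$ onto $n\cdot\mathrm{conv}\{w_1,\dots,w_k\}$. Leaving aside finite-precision issues, all steps take polynomial time. The mechanism does not need to know the group.

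\begin{theorem}\label{thm:upper}
Let $W$ be symmetric and $\delta>0$. The mechanism above satisfies $(\eps,\delta)$-PML, and for an absolute constant $C$ its error is at most
\[
\frac{CL^4}{\eps^2}\,\Psi_\eps\Big(\frac{\lambda\eps^2}{CL^2}\Big)+\delta\Delta^2 .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Privacy.} Each ratio $z=\lambda\sigma_i^2/S_i$ is at most $e^L$. Hence
\[
\log(1+z)\le\big(1+\log(1+z)\big)\frac z{1+z}\le2L\,\frac z{1+z}.
\]
Take $B=\lceil100L\rceil$. By the constraint in~\eqref{eq:prog}, the left side of~\eqref{eq:crit} is at most $2BL\tau^2\le202L^2\tau^2\le\eps^2/10^4$. Thus~\eqref{eq:indist} holds.

Let $\cE_j$ be the set where $M_{Y\mid D_i}(y\mid j)>e^\eps M_Y(y)$. Averaging~\eqref{eq:indist} over $j'\sim P_{D_i}$ gives
\[
(e^\eps-e^{\eps/2})\,\bP[Y\in\cE_j]\le2e^{-B/66}.
\]
Since $e^\eps-e^{\eps/2}\ge1/(2n)$, a union bound over $j$ yields $\bP[\ell(D_i\to Y)>\eps]\le4nk\,e^{-B/66}\le\delta$.

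\emph{Accuracy.} Let $T$ be the spectral matrix with $T_i=\lambda\sigma_i^2+x_i+s$. Write $G=G_1+G_2$ with independent centered Gaussian terms, where $G_2\sim\cN(0,sI)$. Put $G''=sT^{-1}G_2$ and $G'=G-G''$. Fix a database and let $\xi=Y-f(X)$. Since $Y$ is a projection onto a convex set containing $f(X)$,
\[
\|\xi\|^2\le\langle\xi,G\rangle\le\tfrac12\|\xi\|^2+\tfrac12\|G'\|^2+2n\max_j|\langle w_j,G''\rangle| .
\]
The first noise term satisfies
\[
\bE\|G'\|^2\le\sum_ix_i+\delta\Delta^2+s\sum_i\Big(1-\frac s{T_i}\Big)\le2\sum_ix_i+\delta\Delta^2+s\lambda\tau^2 .
\]
By~\eqref{eq:lev}, the variance of $\langle w_j,G''\rangle$ is $s^3w_j^\top T^{-2}w_j\le s^2\tau^2$. The expected maximum is therefore at most $s\tau\sqrt{2\log2k}$. As $\lambda\tau^2+4n\tau\sqrt{2\log2k}\le n\eps$, we obtain $\bE\|\xi\|^2\le2\Gamma+\delta\Delta^2$.

\emph{The value of the program.} Put $r_0=\lfloor\lambda\tau^2/2\rfloor+1$ and $r_1=\lfloor n\eps\rfloor+1\ge r_0$. Let $H=\sum_{r_0\le i<r_1}\sigma_i$ and $\Psi=\Psi_\eps(\lambda\tau^2/2)$. Choose
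\[
x_i=\frac{4H\sigma_i}{\tau^2}\quad(r_0\le i<r_1),\qquad s=\frac4{\tau^2}\sum_{i\ge r_1}\sigma_i^2,
\]
and set the other $x_i$ to zero. The indices below $r_0$ contribute at most $(r_0-1)/\lambda\le\tau^2/2$ to the constraint. Each of the other two ranges contributes at most $\tau^2/4$, so this choice is feasible.

For $r_0\le r<r_1$, the Cauchy--Schwarz inequality gives $\sum_{r\le i<2r}\sigma_i\le\sqrt\Psi$. Summing over dyadic ranges gives $H\le2L\sqrt\Psi$. Also, $n\eps\sum_{i\ge r_1}\sigma_i^2\le\Psi$. Hence $\Gamma\le4(4L^2+1)\Psi/\tau^2$, which proves the bound.
\end{IEEEproof}

\subsection{The Converse}
The lower bound needs no symmetry and loses no logarithms. For a bin $a$, let $P^a=(1-c)\mathbf 1_a+c\pi$. This is an admissible distribution for a record under $\cQ_\alpha$. Privacy enters only through the next lemma.

\begin{lemma}\label{lem:overlap}
Let $c\le1/2$, and let the mechanism satisfy $(\eps,\delta)$-PML. Fix admissible distributions for all records but one, and let $M_a$ be the distribution of $Y$ when that record equals $a$. For all bins $a$ and $z$:
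\begin{enumerate}
\item[(i)] $\TV(M_a,M_z)\le3\eps$;
\item[(ii)] the overlap of $M_a$ and $\sum_jP^z(j)M_j$ is at least $1/20$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Give the remaining record an admissible distribution with mass at least $1/4$ at $a$. Then $M_Y\ge e^{-\eps}M_a$ on a set whose $M_a$-probability is at least $1-4\delta$.

For (i), use $c\pi+\frac{1-c}2(\mathbf 1_a+\mathbf 1_z)$. Both $M_a$ and $M_z$ are then within $\eps+4\delta\le3\eps/2$ of $M_Y$. For (ii), use $c\pi+\frac14\mathbf 1_a+(\frac34-c)\mathbf 1_z$, which is at most $P^z+\frac14\mathbf 1_a$. On the set above, $\sum_jP^z(j)M_j\ge(e^{-1}-\frac14)M_a$. The overlap is thus at least $(e^{-1}-\frac14)/2\ge1/20$.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every transform $W$ and every $\alpha\le1/(2k)$,
\[
\Opt(\eps,\delta)\ge\frac1{C\eps^2}\,\Psi_\eps(C\lambda\eps^2).
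\]
\end{theorem}

\begin{IEEEproof}
Consider an $(\eps,\delta)$-PML mechanism with error less than $\Phi$. Let $t=\lfloor1/(6\eps)\rfloor$ if this integer is at least $640$, and let $t=1$ otherwise. In both cases $1/(3840\eps)\le t\le1/\eps$. Fix an integer $1\le R\le\min\{\rho,n\eps\}$, and put
\[
\beta=\frac1{5121},\qquad s=\frac{2\Phi}{\beta R},\qquad A=\lambda K+sI,\qquad \kappa^2=\sum_{i\ge R}\frac{\sigma_i^2}{\lambda\sigma_i^2+s}.
\]
The first three steps show that $\kappa=O(\eps)$.

\emph{Step 1: choosing the bins.} Choose columns $v_l=w_{a_l}$, $l\in[R]$, so that $V=[v_1\cdots v_R]$ maximizes $\det(V^\top A^{-1}V)$. Measure distances in the norm $(x^\top A^{-1}x)^{1/2}$. By Ky Fan's principle, the mean squared distance of the $w_j$ from any subspace of dimension $R-1$ is at least $\kappa^2$. By maximality, $v_l$ is a column farthest from the span of the other $v_{l'}$, so its distance from that span is at least $\kappa$. The diagonal entries of $(V^\top A^{-1}V)^{-1}$ are the inverse squares of these distances. Therefore $U=A^{-1}V(V^\top A^{-1}V)^{-1}$ satisfies
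\begin{equation}\label{eq:dual}
U^\top V=I,\qquad \tr(U^\top AU)\le R/\kappa^2 .
\end{equation}

\emph{Step 2: using privacy.} Choose $R$ disjoint blocks of $t$ records. Independently draw bins $z_1,\dots,z_n\sim\pi$ and fair bits $\theta_1,\dots,\theta_R$. Given these, the records are independent. Record $i$ has distribution $P^{a_l}$ if it lies in block $l$ and $\theta_l=1$, and distribution $P^{z_i}$ otherwise. Under this model, let $\Sigma=\bE[(Y-f(X))(Y-f(X))^\top]$, so that $\tr\Sigma\le\Phi$.

Fix $l$, and let $\omega$ consist of all the $z_i$ and all the bits except $\theta_l$. Let $H_0$ be the event $\theta_l=0$. Let $H_1$ be the event that $\theta_l=1$ and the first record of block $l$ equals $a_l$. Each event is independent of $\omega$ and has probability at least $1/4$.

Given $\omega$, the distributions of $Y$ under $H_0$ and $H_1$ have overlap at least $1/20$. For $t=1$, this is Lemma~\ref{lem:overlap}(ii). For $t\ge640$, change the records of the block one at a time, with the first record changed last. Lemma~\ref{lem:overlap}(i) bounds the total variation distance by $3t\eps\le1/2$.

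Let $\mu_b=\bE[f(X)\mid\omega,H_b]$ for $b\in\{0,1\}$. For any vector $\xi$, integrate $\langle\xi,\mu_1-\mu_0\rangle^2\le2\sum_b\langle\xi,y-\mu_b\rangle^2$ against the minimum of the two output densities. This gives
\begin{equation}\label{eq:twopoint}
\tfrac1{20}\langle\xi,\mu_1-\mu_0\rangle^2\le4\sum_{b=0}^1\bE\big[\langle\xi,Y-f(X)\rangle^2+\langle\xi,f(X)-\mu_b\rangle^2\ \big|\ \omega,H_b\big].
\end{equation}
We average~\eqref{eq:twopoint} over $\omega$. On the left, $\bE[\mu_1-\mu_0]=(1+(t-1)(1-c))v_l$, and the coefficient is at least $t/2$. On the right, the first term averages to at most $4\xi^\top\Sigma\xi$ for each $b$. For the second term, if $D\sim P^a$, then the covariance of $w_D$ is at most
\[
\bE[(w_D-w_a)(w_D-w_a)^\top]=c(K+w_aw_a^\top).
\]
The average conditional covariance of $f(X)$ is thus at most $2\lambda K+\frac t2\sum_{l'\ne l}v_{l'}v_{l'}^\top+\frac{t-1}2v_lv_l^\top$. By Jensen's inequality,
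\[
\frac{t^2}{80}v_lv_l^\top\preceq32\Sigma+16\lambda K+4t\sum_{l'\ne l}v_{l'}v_{l'}^\top+4(t-1)v_lv_l^\top .
\]
Our choice of $t$ ensures $4(t-1)\le t^2/160$. With $T=\Sigma+A+t^2VV^\top$, it follows that $t^2v_lv_l^\top\preceq5120\,(T-t^2v_lv_l^\top)$. Equivalently, $t^2v_l^\top T^{-1}v_l\le1-\beta$. Summing over $l$,
\begin{equation}\label{eq:trace}
\tr(V^\top T^{-1}V)\le(1-\beta)R/t^2 .
\end{equation}

\emph{Step 3: comparing the two traces.} At most $\Phi/s=\beta R/2$ eigenvalues of $\Sigma$ exceed $s$. Hence there is an $R\times R'$ matrix $Q$ with orthonormal columns and $R'\ge(1-\beta/2)R$, such that the columns of $UQ$ are orthogonal to the corresponding eigenvectors. On these columns, the quadratic form of $\Sigma$ is at most that of $A$. By~\eqref{eq:dual},
\[
\tr(Q^\top U^\top TUQ)\le2R/\kappa^2+t^2R'.
\]
Since $R'=\tr(Q^\top U^\top VQ)$, the Cauchy--Schwarz inequality and~\eqref{eq:trace} give $R'^2\le(2R/\kappa^2+t^2R')(1-\beta)R/t^2$. Therefore
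\[
\frac{\beta R^2}4\le R'\big(R'-(1-\beta)R\big)\le\frac{2R^2}{\kappa^2t^2}.
\]
We conclude that $\kappa^2\le8/(\beta t^2)\le C_1\eps^2$ for an absolute constant $C_1$.

\emph{Step 4: the spectral bound.} Let $r$ be an integer with $4C_1\lambda\eps^2<r\le\rho$; indices above $\rho$ contribute zero to $\Psi_\eps$. Take $R=\min\{\lceil r/2\rceil,\lfloor n\eps\rfloor\}$, which is at least $\frac12\min\{r,n\eps\}$. The terms in the sum defining $\kappa^2$ are nonincreasing, and at least $r/2$ of them have index at most $r$. The term of index $r$ is thus at most $2C_1\eps^2/r$, which forces $\lambda\sigma_r^2<s$. Consequently,
\[
\sum_{i\ge r}\sigma_i^2\le2s\kappa^2\le\frac{8C_1\eps^2\Phi}{\beta\min\{r,n\eps\}}.
\]
Rearranging and maximizing over $r$ completes the proof.
\end{IEEEproof}

An $(\eps,\delta)$-DP mechanism satisfies both conclusions of Lemma~\ref{lem:overlap} with $c=0$. The same proof, with $\lambda=0$, shows that its error is at least $\Psi_\eps(0)/(C\eps^2)$. For symmetric transforms this is the known DP optimum, up to logarithms~\cite{nikolov}.

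\subsection{Consequences}
Theorems~\ref{thm:upper} and~\ref{thm:lower} prove~\eqref{eq:main}, with a common constant $C\ge1$. They also compare our mechanism directly with the best mechanism that has $\delta=0$.

\begin{corollary}\label{cor:comp}
Let $W$ be symmetric, $k\alpha\le1/2$ and $\delta>0$. Suppose that $\eps'\coloneqq\eps/(CL)\ge1/n$. Then the error of the mechanism of Theorem~\ref{thm:upper} is at most $O(L^3)\Opt(\eps',0)+\delta\Delta^2$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:lower} at $\eps'$. Then use $C\lambda\eps'^2=\lambda\eps^2/(CL^2)$ and $\Psi_{\eps'}\ge(\eps'/\eps)\Psi_\eps$.
\end{IEEEproof}

For a first example, let $W$ be symmetric of rank $\rho$. Once $\lambda\eps^2\ge C\rho L^2$, the error is at most $\delta\Delta^2$. If the nonzero singular values are all equal, $k\alpha\le1/2$ and $C\lambda\eps^2\le\rho/2$, then the lower bound is still a constant fraction of the DP bound. The transition therefore occurs near $n=\rho/(k\alpha\eps^2)$.

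For a second example, consider kernel smoothing on a cycle, with $\sigma_i=\Theta(i^{-p})$ for $i<k$ and a fixed $p>1$. Suppose that $k\alpha\le1/2$, that $1\le\lambda\eps^2\le k/(8C)$, and that $0<\delta\le n^{-2p}$. Summing the tails in~\eqref{eq:psi} shows that, up to powers of $L$,
\[
\Opt(\eps,\delta)\asymp\eps^{-2}\,(nk\alpha\eps^2)^{2-2p}.
\]
Under DP, the error is $\Omega(\eps^{-2})$ for every $n$. For fixed $k\alpha$ and $\eps$, and $k/\delta$ polynomial in $n$, the gain is polynomial in $n$.

Lemma~\ref{lem:priv} also yields a bound on the leakage at every outcome, for a smaller number of coefficients.

\begin{proposition}\label{prop:pure}
There is an absolute constant $C'$ with the following property. Let $W$ be symmetric of rank $\rho$, let $0<\zeta\le1/8$, and put $L'=\log(nk/\zeta)$. If $\lambda\eps^2\ge C'\rho^2L'^2$, then $\Opt(\eps,0)\le8\zeta\Delta^2$.
\end{proposition}

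\begin{IEEEproof}
Let $\eta=\zeta\Delta^2/k$. Add noise with $S_i=\eta$, project as before, and round each coordinate in the basis $(u_i)$ toward zero to a multiple of $\sqrt\eta$. The result lies in the ball of radius $n\Delta$, which contains at most $e^{\rho L'}$ grid points. With probability $\zeta/n^2$, replace it by a uniformly random one of these points. The error is at most $4\rho\eta+4\zeta\Delta^2\le8\zeta\Delta^2$.

For large $C'$, condition~\eqref{eq:crit} holds with $B=\lceil300\rho L'\rceil$. Inequality~\eqref{eq:indist} survives the random replacement. Every output now has probability at least $q=\zeta n^{-2}e^{-\rho L'}$, and $2e^{-B/66}\le\eps q/2$. Thus $M_{Y\mid D_i}(y\mid j)\le e^\eps M_{Y\mid D_i}(y\mid j')$ for all $y,j,j'$, which implies $\ell(D_i\to y)\le\eps$.
\end{IEEEproof}

\subsection{Transforms without Symmetry}\label{sec:hard}
We now show that a guarantee like Corollary~\ref{cor:comp} cannot be achieved efficiently for all transforms. We use the hardness of the nearest codeword problem, due to Arora et al.~\cite{abss}. An instance consists of a basis of a linear code in $\mathbb F_2^m$, a word $v\in\{0,1\}^m$, and an integer $t\ge1$. In a \emph{close} instance, $v$ is within Hamming distance $t$ of the code. In a \emph{far} instance, the distance is at least $\gamma t$, where $\gamma=\exp((\log m)^{1/3})$. Their result implies that every problem in NP reduces in quasi-polynomial time to distinguishing the two cases.

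\begin{theorem}\label{thm:hard}
Fix $p\ge1$ and let $\alpha=1/(2k)$. Consider a randomized polynomial-time algorithm whose input is a matrix $W\in\{0,1,2\}^{m\times k}$ and a database of $n$ records, with $m\le n\le k\le n^2$. Suppose that, for all large $n$ and all such $W$, it satisfies $(1,1/8)$-PML and has error at most
\[
(\log n)^p\,\big(\Opt((\log n)^{-p},0)+1\big).
\]
Then every problem in NP has a bounded-error randomized algorithm that runs in quasi-polynomial time.
\end{theorem}

\begin{IEEEproof}
Take a nearest codeword instance with $m$ large. Let $b_1,\dots,b_d$, with $d\le2m$, consist of the basis of the code, viewed as $0/1$ vectors, and twice the standard unit vectors. Let $\Lambda$ be the integer lattice that they generate, and put $b_0=0$. Set $n=m^{16}$. The matrix $W$ has $100n$ copies of each of $b_0,\dots,b_d$, and one \emph{special} column $v$. Thus $k=100n(d+1)+1$ and $n\alpha\le1/100$. A record has \emph{type} $l$ if its bin is one of the copies of $b_l$. Let $N_l$ be the number of records of type $l$, and let $N_*$ be the number in the special bin. Put $\eps=(\log n)^{-p}\ge1/m$.

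\emph{Close instances.} We show that $\Opt(\eps,0)=O(t/\eps^2)$. We can write $v=\sum_{l=1}^dz_lb_l+v'$, with integers $|z_l|\le m$ and $\|v'\|^2\le t$. Then
\[
f(X)=\sum_{l=1}^dF_lb_l+N_*v',\qquad F_l\coloneqq N_l+N_*z_l .
\]
Obtain $F_*$ from $N_*$ by adding Laplace noise of scale $4/\eps$, rounding, and clipping to $[0,n]$. With probability $2^{-m}$, replace $F=(F_1,\dots,F_d,F_*)$ by a uniform element of $\{-nm,\dots,nm\}^{d+1}$. Output $\sum_lF_lb_l+F_*v'$. The error is $O(t/\eps^2)+2^{-m}\mathrm{poly}(m)=O(t/\eps^2)$.

To prove privacy, fix a record and mark the others as in Lemma~\ref{lem:priv}. Except with probability $e^{-\Omega(n)}$, at least $n/4$ of them are both marked and not special. Condition on this set of records, and on the values of all remaining records except the fixed one. The type counts of the set are multinomial with $d+1$ equal probabilities. Except with probability $\exp(-\Omega(m^7))$, all these counts are within a factor $1\pm n^{-1/4}$ of their mean.

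Changing the fixed record shifts each $F_l$ by at most $m+1$. This shift can be offset by moving $O(m^2)$ units between the multinomial counts. On the event above, doing so changes the multinomial probability by a factor $\exp(O(m^2n^{-1/4}))\le e^{\eps/4}$. The probabilities of $F_*$, which is conditionally independent of these counts, change by a factor of at most $e^{\eps/4}$. So the conditional mass functions of $F$, given two values $j,j'$ of the record, satisfy
\[
q_j\le e^{\eps/2}q_{j'}+\exp(-\Omega(m^7)).
\]
The random replacement preserves this inequality and gives every tuple probability at least $\exp(-O(m\log m))$. Hence $q_j\le e^\eps q_{j'}$, and the mechanism satisfies $(\eps,0)$-PML.

\emph{The test.} Let $z$ be a bin of type $0$. In a first experiment, draw all records from $P^z$. In a second, do the same but put $D_1$ in the special bin. Run the assumed algorithm in each experiment. Let $P$ be the sum, over the two experiments, of the probability that $\|Y-f(X)\|^2\ge\gamma t/4$. For a close instance, Markov's inequality gives $P=O((\log n)^{3p}/\gamma)=o(1)$.

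\emph{Far instances.} Every point of $\Lambda$ reduces modulo $2$ to a codeword, so the distance between $\Lambda$ and $\Lambda+v$ is at least $\sqrt{\gamma t}$. Except with probability $n\alpha\le1/100$ in each case, $f(X)$ lies in $\Lambda$ in the first experiment and in $\Lambda+v$ in the second. Suppose we guess the first experiment exactly when $Y$ is at distance less than $\sqrt{\gamma t}/2$ from $\Lambda$. The two error probabilities of this guess sum to at most $P+2/100$. By Lemma~\ref{lem:overlap}(ii), they sum to at least $1/20$. Hence $P\ge3/100$.

Both experiments can be simulated in polynomial time. A constant number of runs therefore distinguishes close instances from far ones with bounded error.
\end{IEEEproof}

\section{Discussion and Conclusions}
Our results carry two messages. First, for symmetric transforms, the value of the assumption $P_X\in\cQ_\alpha$ is governed by the expected number $nk\alpha$ of uniformly distributed records. Up to logarithms, each free coefficient costs $1/\eps^2$ of these records. This remains true when a typical bin is empty, which is the regime where the factor $1-\alpha$ of~\cite{source} offers almost nothing.

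Second, the spectrum does not determine the answer for general transforms. In the proof of Theorem~\ref{thm:hard}, the other records can hide a rare bin only to the extent that its column is close to an integer combination of theirs. Symmetry removes this arithmetic obstacle, since no bin can be more exposed than the average one. An efficient design method for PML must therefore restrict the transforms or accept a weaker notion of optimality, unless NP has randomized quasi-polynomial-time algorithms.

Some limitations remain. Our constants are large, and the error measures fidelity to the given database, so we claim no gain for estimating a population distribution. We also do not treat clusters or coefficients that are selected from the data. Finally, for $\delta=0$ our bounds place the number of free coefficients between about $\eps\sqrt\lambda$ and $\lambda\eps^2$. Whether the larger value can be attained for every symmetric transform is open.

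\end{document}
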